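# A Short Proof of Empirical Bayes Dominance for the Elliptically Contoured Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the $p\times p$ residual sum of squares matrix, on $n\ge p$ degrees of freedom, in a linear model whose error matrix has an elliptical density with scale matrix $\Sigma$. We compare the empirical Bayes estimator $a(S+tI/\operatorname{tr}S^{-1})$, with constant $t\ge0$, to the best multiple $aS$. Under Stein loss, with finite second moments, it dominates if and only if $(n-p+1)t\le n\log(1+t)$. Under quadratic loss, with finite fourth moments, it dominates if and only if $t\le 2(p-1)/(n-p+3)$. The proof treats the correction term as a harmonic mean of chi-square variables and uses neither the Stein-Haff identity nor matrix differentiation. The results are the sharp form of two theorems of Khodadadi and Tarami, whose printed intervals for $t$ need correction.

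**AMS Subject Classification:** 62C12, 62H12.

**Keywords and Phrases:** Covariance matrix, elliptical distribution, empirical Bayes estimator, harmonic mean.

## 1. Introduction

Haff [6] introduced the empirical Bayes (EB) estimators considered here. In the normal model he proved dominance for $0\le t\le2(p-1)/n$ under Stein loss and for $0\le t\le 2(p-1)/(n-p+3)$ under quadratic loss. Khodadadi and Tarami [7] carried his method to elliptical errors, using the Stein-Haff identity of Kubokawa and Srivastava [9].

Later proofs rest on identities of the same kind. For normal data, Konno [8] treated singular $S$ under quadratic loss, and Haddouche and Lu [5] obtained the interval $0<t\le2(p-1)/(n-p+1)$ under Stein loss by differentiating with respect to eigenvalues. For elliptical data and quadratic loss, Haddouche, Fourdrinier and Mezoued [4] apply the identity twice and restrict the class of densities; see the account in [3, Section 2]. Our aim is to prove the theorems of [7], in sharp form, without any such identity.

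Consider the model $Y=A\beta+\mathbf e$, where $Y$ is $N\times p$, the known $N\times m$ matrix $A$ has rank $m$, and $\mathbf e$ has probability density
$$|\Sigma|^{-N/2}f\big(\operatorname{tr}(\Sigma^{-1}\mathbf e^\top\mathbf e)\big)$$
with $\Sigma$ positive definite. No smoothness of $f$ is needed. Put
$$S=Y^\top\big(I_N-A(A^\top A)^{-1}A^\top\big)Y,\qquad n=N-m,\qquad k=n-p+1.$$
We assume $n\ge p$ throughout, so that $S$ is almost surely invertible. The losses are
$$L_1(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log|\hat\Sigma\Sigma^{-1}|-p,\qquad L_2(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2 .$$
As in [7, 9], let $f^{(0)}=f$, $f^{(j+1)}(x)=\frac12\int_x^\infty f^{(j)}(y)\,dy$, and
$$\gamma(j)=\frac{2\pi^{Np/2}}{\Gamma(Np/2)}\int_0^\infty r^{Np-1}f^{(j)}(r^2)\,dr,\qquad j=0,1,2. \tag{1}$$
Then $\gamma(0)=1$. When the loss is $L_i$ we assume $\gamma(i)<\infty$, which means that the errors have finite moments of order $2i$.

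One estimator *dominates* another (mod $L_i$) if the expected difference of their losses is nonpositive for every $\Sigma$. All the differences below are integrable. Dominance therefore implies the usual inequality between risks, and is equivalent to it when the risks are finite.

The EB estimators are
$$\hat\Sigma=a(S+tuI),\qquad u=1/\operatorname{tr}S^{-1},\qquad t\ge 0. \tag{2}$$
The form $a\big(S+tC/\operatorname{tr}(CS^{-1})\big)$, with $C$ known and positive definite, reduces to (2) on replacing $Y$ by $YC^{-1/2}$.

### 1.1 Synopsis

The best multiples of $S$ under $L_1$ and $L_2$ are
$$\hat\Sigma_1=\frac{S}{n\gamma(1)},\qquad \hat\Sigma_2=\frac{\gamma(1)\,S}{(n+p+1)\gamma(2)}.$$
We find exactly the constants $t$ for which (2) dominates them.

The two dominance theorems of [7] cannot be taken as printed. The interval given for $L_1$ is too long whenever $3n\ge4p^2$. The interval given for $L_2$ is empty when $n>p+1$, the case treated in its proof. The Appendix verifies both points. Since our conditions are necessary and sufficient, they contain every true case of the printed dominance statements.

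Several ingredients are classical: the radial decomposition of an elliptical law [2], the law of the diagonal entries of an inverse Wishart matrix [11], and the use of monotonicity in a chi-square variable, as in Baranchik [1]. For the best multiples of $S$ see also Li and Fang [10]. Under $L_1$ we bound the trace and the determinant separately, as in [5, 6]. Our contribution is to replace the Stein-Haff computations by inequality (5) and Lemma 2.6, and to show that the resulting ranges are exact. We have not found these arguments in earlier work.

### 1.2 A Harmonic Mean and Its Application

The estimators are orthogonally equivariant and the losses are invariant, so we may take $\Sigma$ diagonal. The matrix $G=\mathbf e\Sigma^{-1/2}$ has density $f(\|G\|^2)$, where $\|\cdot\|$ is the Euclidean norm. Choose an $n\times N$ matrix $Q$ with orthonormal rows such that $Q^\top Q=I_N-A(A^\top A)^{-1}A^\top$, and put
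$$Z=QG=(z_1,\dots,z_p),\qquad W=Z^\top Z=\Sigma^{-1/2}S\Sigma^{-1/2}.$$
The law of $W$ does not depend on $\Sigma$. Write $E_0$ for expectation in the normal model, where the entries of $G$, and hence those of $Z$, are independent $N(0,1)$.

If $j\in\{1,2\}$, $g\ge0$ and $g(cW)=c^jg(W)$ for all $c>0$, then
$$E\,g(W)=\gamma(j)\,E_0\,g(W). \tag{3}$$
Indeed, in both models $G/\|G\|$ is uniform on the sphere and independent of $\|G\|$. So (3) holds with the constant $E\|G\|^{2j}/E_0\|G\|^{2j}$. This constant is $\gamma(j)$, because substituting $f^{(j+1)}(r^2)=\int_r^\infty sf^{(j)}(s^2)\,ds$ in (1) and changing the order of integration gives
$$\gamma(1)=\frac{E\|G\|^2}{Np},\qquad \gamma(2)=\frac{E\|G\|^4}{Np(Np+2)}.$$

Let $H_i\subset\mathbb R^n$ be the span of the columns other than $z_i$. By the Schur complement formula,
$$V_i:=1/(W^{-1})_{ii}=\operatorname{dist}(z_i,H_i)^2 .$$
In the normal model, given the other columns, the components of $z_i$ in $H_i^\perp$ and in $H_i$ are independent standard normal vectors of dimensions $k$ and $p-1$. Hence, under $E_0$,
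$$V_i\sim\chi^2_k\quad\text{and}\quad W_{ii}-V_i\sim\chi^2_{p-1}\quad\text{are independent}. \tag{4}$$

Finally, put $D=\operatorname{diag}(d_1,\dots,d_p)=\Sigma^{-1}/\operatorname{tr}\Sigma^{-1}$ and $U=u\operatorname{tr}\Sigma^{-1}$. The $d_i$ are positive and sum to one. Thus $U$ is a weighted harmonic mean, and it is at most the corresponding arithmetic mean:
$$U=\Big(\sum_i\frac{d_i}{V_i}\Big)^{-1}\le\sum_i d_iV_i\le \operatorname{tr}W. \tag{5}$$
In this notation,
$$\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}=a(W+tUD). \tag{6}$$

## 2. Main Results

We state the four theorems first, numbered as in [7]. Recall that $n\ge p$ and $k=n-p+1$. For $i=1,2$, let $\alpha_i(\Sigma)=E[L_i(\hat\Sigma,\Sigma)-L_i(\hat\Sigma_i,\Sigma)]$.

**Theorem 2.1.** *If $\gamma(1)<\infty$, then $\hat\Sigma_1$ is the best positive multiple of $S$ under $L_1$.*

**Theorem 2.2.** *If $\gamma(2)<\infty$, then $\hat\Sigma_2$ is the best multiple of $S$ under $L_2$.*

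**Theorem 2.3.** *Suppose that $\gamma(1)<\infty$, and let $\hat\Sigma$ be given by (2) with $a=1/(n\gamma(1))$ and constant $t\ge0$. Then*
$$\sup_\Sigma\alpha_1(\Sigma)=\phi(t):=\frac{kt}{n}-\log(1+t).$$
*Consequently:*

i) *$\hat\Sigma$ dominates $\hat\Sigma_1$ (mod $L_1$) if and only if $t\le t_1$, where $t_1$ is the largest zero of $\phi$. We have $t_1\ge2(p-1)/k$.*

ii) *The choice $t=(p-1)/k$ minimizes $\sup_\Sigma\alpha_1(\Sigma)$.*

*Dominance also holds if $t$ is replaced by any non-increasing function $t(u)$ with values in $[0,t_1]$.*

**Theorem 2.4.** *Suppose that $\gamma(2)<\infty$, and let $\hat\Sigma$ be given by (2) with $a=\gamma(1)/((n+p+1)\gamma(2))$ and constant $t\ge0$. Then*
$$\alpha_2(\Sigma)\le a^2\gamma(2)\,t\,\big[(k+2)t-2(p-1)\big]\,E_0U. \tag{7}$$
*Moreover:*

i) *$\hat\Sigma$ dominates $\hat\Sigma_2$ (mod $L_2$) if and only if $t\le 2(p-1)/(n-p+3)$.*

ii) *The choice $t=(p-1)/(n-p+3)$ minimizes the bound (7) for every $\Sigma$.*

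The following two lemmas are needed only for Theorem 2.4.

**Lemma 2.5.** *Let $X\sim\chi^2_\nu$, and let $h(x)/x$ be nonnegative, bounded and non-increasing on $(0,\infty)$. Then $E[Xh(X)]\le(\nu+2)E\,h(X)$.*

**Proof.** Put $b=\nu+2$. For every $x>0$ we have $(x-b)h(x)\le(x-b)\,x\,h(b)/b$. Take expectations and use $E[X(X-b)]=0$. □

**Lemma 2.6.** *For each $i$,*

i) $E_0[UW_{ii}]\le(n+2)E_0U$,

ii) $E_0[UV_i]\le(k+2)E_0U$.

**Proof.** Let $c\ge1$. By the equality in (5), a change of $Z$ that multiplies every $V_j$ by at most $c^2$ multiplies $U$ by at most $c^2$. Also $U/W_{ii}\le U/V_i\le1/d_i$, which gives the boundedness required in Lemma 2.5.

(i). Condition on the other columns and on the direction of $z_i$. Then $W_{ii}=\|z_i\|^2$ is still $\chi^2_n$, and $U=h(W_{ii})$ for some function $h$. Replacing $z_i$ by $cz_i$ multiplies $W_{ii}$ and $V_i$ by $c^2$ and leaves the other $V_j$ unchanged. Hence $h(c^2x)\le c^2h(x)$. Apply Lemma 2.5 and average.

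(ii). Condition on the other columns, on the component of $z_i$ in $H_i$, and on the direction of its component in $H_i^\perp$. Then $V_i$ is still $\chi^2_k$, and $U=h(V_i)$ for some function $h$. Multiplying $V_i$ by $c^2$ amounts to applying to all columns the linear map $T$ that fixes $H_i$ pointwise and multiplies $H_i^\perp$ by $c$. Since $T$ has operator norm $c$,
$$\operatorname{dist}(Tz_j,TH_j)\le c\operatorname{dist}(z_j,H_j)\qquad\text{for every }j.$$
Again $h(c^2x)\le c^2h(x)$. Apply Lemma 2.5 and average. □

**Proof of Theorem 2.1.** The terms of $L_1(aS,\Sigma)$ that involve $a$ are $a\operatorname{tr}W-p\log a$. By (3) their expectation is $p\,(an\gamma(1)-\log a)$, which is least at $a=1/(n\gamma(1))$. □

**Proof of Theorem 2.2.** We have $E_0W_{ii}^2=n(n+2)$ and $E_0W_{ij}^2=n$ for $i\ne j$. So (3) gives
$$E\operatorname{tr}(aW-I)^2=np\big[a^2(n+p+1)\gamma(2)-2a\gamma(1)\big]+p,$$
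which is least at $a=\gamma(1)/((n+p+1)\gamma(2))$. □

**Proof of Theorem 2.3.** By (6),
$$L_1(\hat\Sigma,\Sigma)-L_1(\hat\Sigma_1,\Sigma)=atU-\log|I+tuS^{-1}|. \tag{8}$$
The eigenvalues of $uS^{-1}$ are positive and sum to one, so
$$1+t\le|I+tuS^{-1}|\le e^t. \tag{9}$$
By (3), (4) and (5),
$$EU\le\sum_i d_i\,EV_i=k\gamma(1).$$
Hence $\alpha_1(\Sigma)\le\phi(t)$.

To see that the bound is exact, take $\Sigma=\operatorname{diag}(\varepsilon,1,\dots,1)$ and let $\varepsilon\downarrow0$ with $W$ fixed. Then
$$D\to\operatorname{diag}(1,0,\dots,0),\qquad U\to V_1, \tag{10}$$
and $uS^{-1}=UD^{1/2}W^{-1}D^{1/2}\to\operatorname{diag}(1,0,\dots,0)$. The bounds (5) and (9) allow dominated convergence in (8), and so $\alpha_1(\Sigma)\to\phi(t)$.

The function $\phi$ is strictly convex, vanishes at $0$, tends to infinity, and has its minimum at $(p-1)/k$. Also $\phi(2(p-1)/k)\le0$, by the inequality $\log(1+t)\ge2t/(2+t)$, which is used for the same purpose in [5]. This proves (i) and (ii).

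Finally, a non-increasing $t(u)$ is a non-increasing function of $U$. Chebyshev's covariance inequality gives $E[t(u)U]\le E[t(u)]\,EU$. Since (8) and (9) hold pointwise, $\alpha_1(\Sigma)\le E\,\phi(t(u))\le0$. □

**Proof of Theorem 2.4.** By (6),
$$L_2(\hat\Sigma,\Sigma)-L_2(\hat\Sigma_2,\Sigma)=2atU\Big(a\sum_i d_iW_{ii}-1\Big)+a^2t^2U^2\sum_i d_i^2 .$$
Apply (3) to each term and use $\gamma(1)=a(n+p+1)\gamma(2)$. This gives
$$\alpha_2(\Sigma)=a^2\gamma(2)\,t\;E_0\Big[2\sum_i d_iUW_{ii}-2(n+p+1)U+tU^2\sum_i d_i^2\Big]. \tag{11}$$
By (5), $U^2\sum_i d_i^2\le U^2\le\sum_i d_iUV_i$. So by Lemma 2.6 the expectation in (11) is at most
$$\big[2(n+2)-2(n+p+1)+t(k+2)\big]E_0U=\big[(k+2)t-2(p-1)\big]E_0U .$$
This is (7). It gives (ii) and the sufficiency in (i).

For necessity, pass to the limit (10) in (11); dominated convergence applies by (5). From (4),
$$E_0V_1=k,\qquad E_0V_1^2=k(k+2),\qquad E_0[V_1W_{11}]=k(k+2)+k(p-1)=k(n+2).$$
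Therefore
$$\alpha_2(\Sigma)\to a^2\gamma(2)\,t\,k\,\big[(k+2)t-2(p-1)\big],$$
and this limit is positive when $t>2(p-1)/(k+2)$. □

If $p\ge2$ and $t>0$, the first inequality in (9) is strict and $\sum_i d_i^2<1$. So for every positive constant $t$ in either range, the improvement is strict at every $\Sigma$.

## Appendix

We compare the exact ranges with the printed ones. Nothing here is used in the proofs above.

**Stein loss.** Since $\gamma(0)=1$, Theorem 2.3 of [7] asserts dominance for $0\le t\le2p/n$. By our Theorem 2.3, this is true precisely when $\phi(2p/n)\le0$. At $t=2p/n$, the inequality $\log(1+t)<t-t^2/2+t^3/3$ gives
$$\frac{\phi(t)}{t}>\frac1n-\frac{4p^2}{3n^2}.$$
So the assertion fails whenever $3n\ge4p^2$, even for normal errors. For example, $p=2$, $n=10$ and $t=0.4$ give
$$\sup_\Sigma\alpha_1(\Sigma)=0.36-\log1.4>0.02.$$

The cause is a factor $2$ that appears in equation (4) of [7] but is missing from equation (5) there. Restoring it gives Haff's interval $0\le t\le2(p-1)/n$, which lies inside $[0,t_1]$. The value $p/n$ called optimal in [7] minimizes the erroneous bound, and is replaced by Theorem 2.3 (ii).

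**Quadratic loss.** Theorem 2.4 of [7] asserts dominance for
$$0\le t\le\frac{2\big[(n-2p+1)-p(n-1)(n-p)\big]}{p(n-p-1)(n-p+1)},$$
and its proof assumes $n>p+1$. In that case the denominator is positive, while
$$p(n-1)(n-p)\ge2(n-1)>n-2p+1.$$
The interval is therefore empty. Our Theorem 2.4 supplies the correct one, which is Haff's normal-theory interval, for every elliptical density with finite fourth moments.

An interval longer than ours by the factor $(n+p+1)/k$ is quoted in [3, Section 3], in a notation that covers both singular and nonsingular $S$. Theorem 2.4 shows that it does not apply when $n\ge p\ge2$. We make no claim about the singular case $n<p$.

## References

[1] A. J. Baranchik, A family of minimax estimators of the mean of a multivariate normal distribution, *Ann. Math. Statist.*, 41 (1970), 642-645.

[2] K.-T. Fang and Y.-T. Zhang, *Generalized Multivariate Analysis*, Beijing: Science Press and Springer-Verlag, 1990.

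[3] D. Fourdrinier, A. M. Haddouche and F. Mezoued, Covariance matrix estimation under data-based loss, arXiv:2012.11920 (2020).

[4] A. M. Haddouche, D. Fourdrinier and F. Mezoued, Scale matrix estimation of an elliptically symmetric distribution in high and low dimensions, *J. Multivariate Anal.*, 181 (2021), 104680.

[5] A. M. Haddouche and W. Lu, A unified approach for covariance matrix estimation under Stein loss, arXiv:2103.11147 (2021).

[6] L. R. Haff, Empirical Bayes estimation of the multivariate normal covariance matrix, *Ann. Statist.*, 8 (1980), 586-597.

[7] Z. Khodadadi and B. Tarami, Robust empirical Bayes estimation of the elliptically countoured covariance matrix, *Journal of Mathematical Extension*, 5, No. 2 (1) (2011), 31-46.

[8] Y. Konno, Shrinkage estimators for large covariance matrices in multivariate real and complex normal distributions under an invariant quadratic loss, *J. Multivariate Anal.*, 100 (2009), 2237-2253.

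[9] T. Kubokawa and M. S. Srivastava, Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, *Ann. Statist.*, 27 (1999), 600-609.

[10] R.-Z. Li and K.-T. Fang, Estimation of scale matrix of elliptically contoured matrix distributions, *Statist. Probab. Lett.*, 24 (1995), 289-297.

[11] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, New York: Wiley, 1982.
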